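# Bisection for nonlinear systems associated with M-matrices and H-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the system $x=f(x)$ in $\mathbb{R}^n$, where $f$ is available only through its values and satisfies $|f(x)-f(y)|\le P|x-y|$. Here $P\ge0$ is known, and $I-P$ is a nonsingular M-matrix or an irreducible singular M-matrix. Absolute value equations associated with H-matrices are a special case. Starting from a suitably scaled box that contains a solution, we enclose a solution at a linear rate that depends neither on $n$ nor on $\rho(P)$. If each component of $f$ is monotone in each variable, in a known direction, then one evaluation of $f$ halves all $n$ sides of the box. This is optimal for deterministic methods. Without monotonicity, $3d$ evaluations of each component shrink all sides by the factor $3/4$, where $d$ bounds the number of nonzero entries in a row of $P$. The same reduction is possible in $O(\sqrt d)$ parallel rounds, and $\Omega(\sqrt{d/\log d})$ rounds of polynomially many evaluations can be necessary. If the scaling is given, and either $d$ is bounded or the directions are known, a randomized implementation reaches a small residual with a nearly linear number of arithmetic operations.

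*Keywords:* P-contraction, Absolute value equation, H-matrix, Bisection, Global convergence, Complexity

*2020 MSC:* 65H10, 65Y20, 90C33

## 1. Introduction

We study the nonlinear system

$$x=f(x), \tag{1}$$

where $f:\mathbb{R}^n\to\mathbb{R}^n$ satisfies

$$|f(x)-f(y)|\le P|x-y|\quad\text{for all }x,y \tag{2}$$

with a given nonnegative matrix $P$. Absolute values and inequalities are componentwise. When $\rho(P)<1$, the map $f$ is called a P-contraction [14, Section 13.1]. This nonlinear counterpart of the H-matrix property is a classical hypothesis for the convergence of Jacobi and Gauss–Seidel iterations. It also underlies the well-posedness condition for implicit neural networks in [8].

Our starting point is the work of Guo [9] on the absolute value equation (AVE)

$$Ax-|x|=b, \tag{3}$$

where $a_{ii}>1$ for all $i$ and $\langle A\rangle-I$ is an irreducible singular M-matrix. This is an instance of (1) and (2) with $\rho(P)=1$. By componentwise estimates like (2), Guo proves that the generalized Gauss–Seidel iteration converges linearly if a solution has a negative component. He also finds that the generalized Newton method can break down, and that Gauss–Seidel often takes thousands of steps when $A=\Delta\langle A\rangle\Delta$ for a diagonal sign matrix $\Delta$. He asks for more efficient methods with guaranteed convergence. The difficulty is shared by the whole class (2), since the rate guaranteed for the classical iterations deteriorates as $\rho(P)\to1$.

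The known remedies either depend on the dimension or need a special form of $f$. A P-contraction is contractive in weighted $1$-, $2$- and $\infty$-norms. The cutting plane method in [11] therefore applies, with $O(n)$ evaluations of $f$ per bit of accuracy. The recent methods for the $\infty$-norm [5] and the $1$-norm [17] also have bounds that grow with $n$. Among explicit problems, linear complementarity problems with nonsingular H-matrices of positive diagonal can be solved in at most $n$ pivots [15]. Obstacle problems for undirected graph Laplacians can be solved in nearly linear time [4].

We show that (2) alone permits a rate independent of both $n$ and $\rho(P)$. Let $I-P$ be a nonsingular M-matrix or an irreducible singular M-matrix, and let a suitably scaled box containing a solution be given. To reduce all its sides by a factor $\varepsilon$, while keeping a solution inside, it suffices to use

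* $\lceil\log_2(1/\varepsilon)\rceil$ evaluations of $f$, if each $f_i$ is monotone in each variable in a known direction (Theorem 6);
* $O(d\log(1/\varepsilon))$ evaluations of each $f_i$, in $O(\sqrt d\log(1/\varepsilon))$ parallel rounds, if $P$ has at most $d$ nonzero entries per row (Theorem 8).

The first count is that of scalar bisection. In the second, the factor $\sqrt d$ is optimal up to a logarithm for rounds of polynomial size (Theorem 9). No smoothness, convexity, separability or symmetry is assumed. To our knowledge, these are the first bounds for this class that are free of both $n$ and $\rho(P)$. They control the distance to a solution even when $\rho(P)=1$. For maps that are only nonexpansive in the $\infty$-norm, no bounded number of evaluations achieves this [5]. In Section 4 we bound the arithmetic work and apply the result to (3).

Several ideas have precedents. Shrinking a box by means of slope information is the principle of interval Newton methods [13], and solving coarse models in smaller and smaller boxes resembles the proximity scaling of [10]. Our lower bound uses the hidden direction technique of Nemirovski [12]. Newton steps in $\infty$-norm balls, for functions with exponential terms, are used for matrix scaling in [7].

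## 2. Preliminaries

We write $e$ for the vector of ones, $e_j$ for the $j$th unit vector, and $\rho(P)$ for the spectral radius. The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. For $P\ge0$, the matrix $I-P$ is a nonsingular M-matrix if $\rho(P)<1$ and a singular M-matrix if $\rho(P)=1$. Matrices of order one count as irreducible.

**Lemma 1.** *[3, Chapter 6] If $I-P$ is a nonsingular M-matrix or an irreducible singular M-matrix, then there are $u,v>0$ with $Pu\le u$ and $v^TP\le v^T$.*

Throughout, $f$ satisfies (2) and a vector $u>0$ with $Pu\le u$ is fixed. Finding $u$ requires no evaluation of $f$. We put

$$\|x\|=\max_i|x_i|/u_i,\qquad Q(x,R)=\{y:\|y-x\|\le R\},$$

and call $Q(x,R)$ the box with center $x$ and radius $R$. Matrices carry the induced norm. Replacing $f(x)$ by $U^{-1}f(Ux)$ and $P$ by $U^{-1}PU$, where $U=\operatorname{diag}(u)$, we may assume $u=e$. We do so in all proofs.

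Let $\Pi_Q$ denote componentwise truncation to the box $Q$, and let $\Pi_\theta=\Pi_{Q(0,\theta)}$. A box $Q'$ is a *reduction* of $Q$ if $Q'\subseteq Q$ and $\Pi_{Q'}f(y)=\Pi_Qf(y)$ for all $y\in Q'$. This relation is transitive.

**Lemma 2.** *Let $I-P$ be as in Lemma 1. If $Q$ contains a solution of (1), then so does every reduction of $Q$.*

*Proof.* Let $x^*\in Q$ be a solution and $Q'$ a reduction. By Brouwer's theorem there is $y\in Q'$ with $y=\Pi_{Q'}f(y)=\Pi_Qf(y)$. Each $y_i$ lies between $x_i^*$ and $f_i(y)$. Hence

$$|f(y)-y|+|y-x^*|=|f(y)-x^*|\le P|y-x^*|.$$

Multiplication by $v^T$ gives $v^T|f(y)-y|\le0$, so $f(y)=y$. □

We say that $f$ has *known signs* if we are given a matrix $C$ with $|C|=P$ such that $f_i$ is nondecreasing in $x_j$ when $c_{ij}>0$, and nonincreasing in $x_j$ when $c_{ij}<0$.

We say that $f$ has *order* $d\ge1$ if each $f_i$ is given as a sum of *terms* with the following properties. Each term $g$ depends on at most $d$ specified variables and satisfies $|g(x)-g(y)|\le p^T|x-y|$ for a given $p\ge0$ supported on these variables. The vectors $p^T$ belonging to the terms of $f_i$ add up to the $i$th row of $P$.

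With one term per component, every $f$ satisfying (2) has order $d$ if $P$ has at most $d$ nonzero entries per row. Several terms can give a much smaller order. For example, $f(x)=W\phi(x)+b$, with 1-Lipschitz scalar functions $\phi_j(x_j)$, has order 1 and $P=|W|$.

A *sweep* is one evaluation of every term, at points that may differ from term to term. A *round* is a batch of evaluations whose points are all chosen before any of the values is seen.

Two further tools will be needed.

**Lemma 3.** *There is an absolute constant $c_0$ with the following property. Let $0<\eta<1$, and draw $L\ge c_0(d+\log(1/\eta))$ points independently and uniformly from $[-\frac12,\frac12]^d$. With probability at least $1-\eta$, every slab $\{z:|w^Tz|<1/25\}$ with $\|w\|_2=1$ contains at most $L/4$ of them.*

*Proof.* Every hyperplane section of the unit cube has volume at most $\sqrt2$ [2]. So each slab has probability at most $2\sqrt2/25<1/8$. Being intersections of two half-spaces, the slabs form a class of VC dimension $O(d)$. By the Vapnik–Chervonenkis inequality [16], $O(d+\log(1/\eta))$ samples estimate all their probabilities to within $1/8$, with probability at least $1-\eta$. □

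**Lemma 4.** *[6] Let $J\in\mathbb{R}^{n\times n}$ be strictly row diagonally dominant with $m$ nonzero entries. Let $\kappa\ge\|J\|_\infty\|J^{-1}\|_\infty$ and $0<\eta\le1/2$. For a given $r$, a randomized algorithm finds $y$ with $\|Jy-r\|_2\le\eta\|r\|_2$, with high probability, in $m\log^{O(1)}(n\kappa/\eta)$ operations.*

Since the residual can be checked, repetition gives an algorithm that always succeeds and has this expected cost.

## 3. Nonlinear systems associated with M-matrices and H-matrices

Our methods move the center of a box by a solution $h$ of the piecewise linear system

$$h=\Pi_\theta(Ch+r). \tag{4}$$

A solution exists by Brouwer's theorem. It can be found by examining finitely many truncation patterns, without evaluating $f$. In this section we count evaluations only. The cost of (4) is treated in Section 4.

**Lemma 5.** *Let $0<\theta<R$. Suppose that*

$$\|f(y)-x-r-Ch\|\le R-\theta\quad\text{whenever }\|h\|\le\theta\text{ and }\|y-x-h\|\le R-\theta. \tag{5}$$

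*Then $Q(x+h,R-\theta)$ is a reduction of $Q(x,R)$ for every solution $h$ of (4).*

*Proof.* The inclusion holds because $\|h\|\le\theta$. Take $y$ in the smaller box and fix $i$. If $h_i=\theta$, the two boxes have the same upper endpoint in coordinate $i$. If $h_i<\theta$, then $(Ch+r)_i\le h_i$ by (4), and (5) gives $f_i(y)\le x_i+h_i+R-\theta$. In that case neither box truncates $f_i(y)$ from above. The same argument applies to the lower endpoints. □

**Theorem 6.** *Let $I-P$ be a nonsingular M-matrix or an irreducible singular M-matrix, and let $Q(x^{(0)},R)$ contain a solution of (1). Suppose $f$ has known signs, given by $C$. Put $x^{(k+1)}=x^{(k)}+h^{(k)}$, where $h^{(k)}$ is any solution of (4) with*

$$\theta=2^{-k-1}R,\qquad r=f(x^{(k)})-x^{(k)}.$$

*Then $\{x^{(k)}\}$ converges to a solution $x^*$ of (1), and*

$$\|x^{(k)}-x^*\|\le2^{-k}R\quad\text{for all }k\ge0.$$

*Proof.* Write $x=x^{(k)}$. We verify (5) for the radius $2\theta$. Let $\|h\|\le\theta$ and $\|y-x-h\|\le\theta$. Changing one variable at a time gives

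$$f_i(y)-f_i(x)=\sum_jc_{ij}t_{ij}(y_j-x_j)\quad\text{with }0\le t_{ij}\le1.$$

The number $t_{ij}(y_j-x_j)-h_j$ lies between $-h_j$ and $y_j-x_j-h_j$, so its modulus is at most $\theta$. Therefore

$$|f(y)-f(x)-Ch|\le\theta Pe\le\theta e,$$

which is (5). By Lemmas 5 and 2, the boxes $Q(x^{(k)},2^{-k}R)$ are nested and each contains a solution. Their common point is a solution because $f$ is continuous. □

No deterministic method can guarantee a smaller error from $k$ evaluations, even for $n=1$ and $P=1$. To see this, consider the nondecreasing maps $f(x)=x-\Pi_\eta(x-x^*)$ with a small $\eta>0$. Keep an interval, initially $[-R,R]$, with no query in its interior. Answer $x+\eta$ to a query $x$ on the left of its midpoint and $x-\eta$ otherwise, and retain the longer part. After $k$ queries the interval has length at least $2^{1-k}R$. Every $x^*$ in it at distance at least $\eta$ from the endpoints is consistent with the answers. The worst error is thus at least $2^{-k}R-\eta$.

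Without monotonicity, the matrix $C$ has to be obtained from values of $f$. No affine function need be close to a given term. It is enough, however, for the samples above the affine function and the samples below it each to surround the center.

**Lemma 7.** *Let $g:\mathbb{R}^d\to\mathbb{R}$ satisfy $|g(x)-g(y)|\le p^T|x-y|$, and let $0<\theta\le1/4$. Let $Z\subset[-\frac12,\frac12]^d$ be finite and $\lambda(z)=\alpha+\beta^Tz$. Suppose that the convex hull of each of the sets*

$$Z^+=\{z\in Z:g(z)\ge\lambda(z)\},\qquad Z^-=\{z\in Z:g(z)\le\lambda(z)\}$$

*contains $[-2\theta,2\theta]^d$. Let $\bar\beta_j$ be the truncation of $\beta_j$ to $[-p_j,p_j]$. If $\sigma\ge3/4$, $\|x\|_\infty\le1/4-\theta$, $\|h\|_\infty\le\theta$ and $\|y-x-h\|_\infty\le\sigma$, then*

$$\Bigl|g(y)-\tfrac12\bigl(\alpha+g(2x)\bigr)-\bar\beta^Th\Bigr|\le\sigma\,e^Tp. \tag{6}$$

*Proof.* Put $h_j'=h_j$ if $|\beta_j|\le p_j$, and $h'_j=-\theta\operatorname{sign}\beta_j$ otherwise. Then

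$$\beta_jh_j'+p_j|h_j-h_j'|\le\bar\beta_jh_j. \tag{7}$$

Indeed, for $\beta_j>p_j$ the left side equals $p_jh_j-\theta(\beta_j-p_j)$, and the case $\beta_j<-p_j$ is symmetric.

Write $2h'$ as a convex combination of points of $Z^-$. Let $\xi$ be the random vector that equals $2x$ with probability $1/2$ and is otherwise drawn from $Z^-$ with the weights of this combination. Then

$$\mathbb{E}\xi=x+h',\qquad \mathbb{E}g(\xi)\le\tfrac12\bigl(\alpha+g(2x)\bigr)+\beta^Th'. \tag{8}$$

Moreover, $\|\xi-x\|_\infty\le a$, where $a=3/4-\theta$.

The function $\varphi_j(t)=\mathbb{E}|t-\xi_j|$ equals $|t-x_j-h'_j|$ when $|t-x_j|\ge a$. Since it is convex, it is at most $a+\theta\le\sigma$ when $|t-x_j|\le a$. In both cases

$$\varphi_j(y_j)\le\sigma+|h_j-h_j'|.$$

Together with (7) and (8), this gives

$$g(y)\le\mathbb{E}g(\xi)+\sum_jp_j\varphi_j(y_j)\le\tfrac12\bigl(\alpha+g(2x)\bigr)+\bar\beta^Th+\sigma\,e^Tp.$$

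The same argument for $-g$ and $-\lambda$ proves the other half of (6). □

When the center $x$ moves, (6) requires only the one new value $g(2x)$. The samples in $Z$ can therefore be reused for many steps.

**Theorem 8.** *Suppose $f$ has order $d$. For any box of radius $R$, a reduction of radius $3R/4$ can be found in each of the following ways:*

1. *with $3d$ sweeps;*
2. *with $O(d)$ sweeps in $\lceil50\sqrt d\rceil+1$ rounds;*
3. *with $O(d+\log n)$ evaluations of the whole vector $f$ in $\lceil50\sqrt d\rceil+1$ rounds, if each component is a single term.*

*Suppose also that $I-P$ is a nonsingular M-matrix or an irreducible singular M-matrix, and that the initial box contains a solution of (1). Then the centers obtained by repeating the construction converge to a solution, with error at most $(3/4)^kR$ after $k$ repetitions.*

*Proof.* After a translation and a scaling, the box is $Q(0,1)$. We regard each term as a function of exactly $d$ variables, adding dummy variables with $p_j=0$ if necessary.

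Let $q$ be a positive integer and $\theta=1/(4q)$. Suppose that for every term we have an affine function $\lambda$ as in Lemma 7. Add the numbers $\alpha$ over the terms of $f_i$ to get $a_i$, and add the vectors $\bar\beta^T$ to get the $i$th row of $C$. Then $|C|\le P$. Starting from $x^{(0)}=0$, solve

$$h^{(k)}=\Pi_\theta\Bigl(Ch^{(k)}+\tfrac12\bigl(a+f(2x^{(k)})\bigr)-x^{(k)}\Bigr),\qquad x^{(k+1)}=x^{(k)}+h^{(k)} \tag{9}$$

for $k=0,\dots,q-1$. We have $\|x^{(k)}\|\le k\theta\le1/4-\theta$. Apply (6) with $\sigma=1-(k+1)\theta\ge3/4$ and sum over the terms of each component. Since $Pe\le e$, we obtain (5) for the box $Q(x^{(k)},1-k\theta)$. By Lemma 5, $Q(x^{(q)},3/4)$ is a reduction of $Q(0,1)$.

The iteration (9) uses $q$ evaluations of $f$. It remains to construct the functions $\lambda$ in one round.

For part 1, take $q=2d-1$ and

$$Z=\{z^0\}\cup\{z^0+4d\theta e_j:1\le j\le d\},\qquad z^0=-2\theta e.$$

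These points lie in $[-\frac12,\frac12]^d$ because $(4d-2)\theta=1/2$. Their convex hull is $\{z\ge z^0:e^T(z-z^0)\le4d\theta\}$, which contains $[-2\theta,2\theta]^d$. Let $\lambda$ interpolate $g$ on $Z$, so that $Z^+=Z^-=Z$. The total number of sweeps is $d+1+q=3d$.

For part 2, take $q=\lceil50\sqrt d\rceil$. Fix $L=O(d)$ points with the property in Lemma 3, and let $z^1,\dots,z^{2L}$ be these points and their negatives. Choose $\lambda$ to minimize $\sum_l|g(z^l)-\lambda(z^l)|$. The optimality conditions give numbers $s_l\in[-1,1]$ such that

$$\sum_ls_l=0,\qquad\sum_ls_lz^l=0,$$

and $s_l$ is the sign of $g(z^l)-\lambda(z^l)$ whenever this difference is nonzero. The weights $\omega_l=(1+s_l)/(2L)$ lie in $[0,1/L]$, have sum 1, vanish outside $Z^+$, and satisfy $\sum_l\omega_lz^l=0$.

Let $\|w\|_2=1$. At most $L/2$ of the $2L$ points satisfy $|w^Tz^l|<1/25$, and their total weight is at most $1/2$. Hence

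$$\max_{z\in Z^+}w^Tz\ \ge\ \sum_l\omega_l\max\{w^Tz^l,0\}\ =\ \frac12\sum_l\omega_l|w^Tz^l|\ \ge\ \frac1{100}.$$

So the convex hull of $Z^+$ contains the Euclidean ball of radius $1/100$ about the origin. This ball contains $[-2\theta,2\theta]^d$. The weights $(1-s_l)/(2L)$ give the same conclusion for $Z^-$.

For part 3, draw $L=O(d+\log n)$ points from $[-\frac12,\frac12]^n$. By Lemma 3 with $\eta=1/(2n)$, some outcome has the slab property on the variables of every component. We fix such an outcome and proceed as in part 2.

The last assertion follows from Lemma 2, as in Theorem 6. □

In part 1, $C$ is a forward difference Jacobian whose step is comparable to the size of the box. Thus each bit of accuracy costs about as many evaluations as a constant number of difference Jacobians.

Some dependence on $d$ is unavoidable. The examples that show this come from monotone maps by a change of signs $\Delta$, as do the slow cases in [9]. Here $\Delta$ is hidden from the method.

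**Theorem 9.** *Let $d,N,T$ be positive integers such that*

$$\delta=\sqrt{2\log(4NT^2)/d}<1,$$

*and let $n=(T+1)d$ and $u=e$. There is a matrix $P\ge0$, with $Pe\le e$, $\rho(P)=0$ and at most $d$ nonzero entries per row, for which the following holds.*

*Consider any randomized method that evaluates $f$ at no more than $N$ points in each of $T$ rounds and then returns $\hat x$. There is a map $f$ satisfying (2), with unique fixed point $x^*\in Q(0,1)$, such that*

$$\|\hat x-x^*\|\ge(1-\delta)^T$$

*with probability at least $1/2$. Moreover, $x\mapsto\Delta f(\Delta x)$ is order preserving for some diagonal sign matrix $\Delta$.*

*Proof.* Split $x$ and $f$ into blocks of length $d$, numbered $0,\dots,T$. Choose $s^0,\dots,s^T$ independently and uniformly from $\{-1,1\}^d$. With $a_t=(1-\delta)^t$, define

$$f^0(x)=s^0,\qquad f^{t+1}(x)=\max\Bigl\{\frac1d(s^t)^T\Pi_{a_t}(x^t)-\delta a_t,\ 0\Bigr\}\,s^{t+1}.$$

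Then (2) holds for the matrix $P$ whose subdiagonal blocks are $ee^T/d$ and whose other blocks vanish. The unique fixed point has blocks $a_ts^t$. The last assertion holds with $\Delta=\operatorname{diag}(s^0,\dots,s^T)$.

Consider a modified run in which, during round $k$, the blocks $f^t$ with $t<k$ are reported correctly and all other blocks are reported as zero. In this run, the points queried in round $k$ are independent of $s^{k-1},\dots,s^T$. For such a point $x$ and $t\ge k-1$, Hoeffding's inequality gives

$$\Pr\Bigl[\frac1d(s^t)^T\Pi_{a_t}(x^t)\ge\delta a_t\Bigr]\le\exp(-d\delta^2/2)=\frac1{4NT^2}.$$

There are at most $NT$ points and at most $T$ relevant values of $t$ for each. So, with probability at least $3/4$, all reported values are correct and the modified run coincides with the true run.

The output of the modified run is independent of $s^T$. Its error can be less than $a_T$ only if its last block has the signs of $s^T$. This has probability at most $2^{-d}$, which is less than $1/4$ because $\delta<1$ forces $d\ge3$. Thus the true run has error at least $a_T$ with probability at least $1/2$. By averaging, the same is true for some fixed choice of the signs. □

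If $N$ is polynomial in $n$, then $\delta=O(\sqrt{\log(dT)/d})$. In particular, $\Omega(\sqrt{d/\log d})$ rounds can be necessary to gain the factor $3/4$. The proof is unchanged if derivatives are also returned, since outside the exceptional event the hidden blocks vanish near every queried point.

## 4. The arithmetic cost and absolute value equations

We now count real arithmetic operations, including comparisons, exponentials and logarithms, but excluding the evaluations of $f$. Let $m$ be $n$ plus the sum, over all terms, of the number of variables in the term. With one term per component, $m$ is $n$ plus the number of nonzero entries of $P$.

It turns out that (4) need only be solved to within $\theta/2$. We do this by following an exponential penalty path.

**Lemma 10.** *Let $C$ have at most $m$ nonzero entries and $\|C\|\le1-\gamma$, where $0<\gamma\le1$. Let $h$ be the unique solution of (4). A vector $\hat h$ with $\|\hat h\|\le\theta$ and $\|\hat h-h\|\le\theta/2$ can be computed in an expected number of $m\log^{O(1)}(2n/\gamma)$ operations.*

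*Proof.* By scaling, assume $\theta=1$. Since $\|Ch\|\le1$, replacing $r$ by $\Pi_2(r)$ does not change $h$. So assume $\|r\|\le2$. Put $K=2\log(16/\gamma)$, and for $s>0$ define

$$G_s(w)=(I-C)w+s\sinh w-Kr,$$

with $\sinh$ applied componentwise. The inverse of $t\mapsto t+s\sinh t$ is 1-Lipschitz. Hence $G_s$ has a unique zero $w(s)$, by the contraction principle.

The Jacobian of $G_s$ is $J=I-C+\Lambda$, where $\Lambda=s\operatorname{diag}(\cosh w)$. If $|y_i|=\|y\|$, then $|(Jy)_i|\ge(\gamma+\Lambda_{ii})\|y\|$. Therefore

$$\|J^{-1}\Lambda\|\le1,\qquad\|J^{-1}\|\le1/\gamma. \tag{10}$$

Implicit differentiation gives $sw'(s)=-J^{-1}\Lambda\tanh w(s)$, and so

$$\|w(s)-w(\tilde s)\|\le|\log(s/\tilde s)|. \tag{11}$$

Let $w^+=w-J^{-1}G_s(w)$ be the Newton iterate from a point $w$, and suppose $y=w(s)-w$ satisfies $\|y\|\le1/2$. With componentwise products,

$$J(w^+-w(s))=s\bigl(\sinh w\,(\cosh y-e)+\cosh w\,(\sinh y-y)\bigr).$$

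By (10) and $|\sinh w|\le\cosh w$,

$$\|w^+-w(s)\|\le\exp(1/2)-3/2<0.15. \tag{12}$$

Start at $s_0=8K$ with $w=0$. A component of $w(s_0)$ of largest modulus satisfies $s_0|w_i(s_0)|\le2K$, so $\|w(s_0)\|\le1/4$. Decrease $s$ to $s_*=8K\exp(-5K/4)$ in $\lceil5K\rceil$ steps, each lowering $\log s$ by at most $1/4$. After each decrease take one Newton step, computed with error at most $0.1$. By (11) and (12), the bound $\|w-w(s)\|\le1/4$ is maintained.

We claim that $z=w(s_*)/K$ satisfies $\|z-h\|\le1/4$. With $\tau=s_*/K$ and $\phi=Ch+r-h$, we have

$$(I-C)(z-h)=\phi-\tau\sinh(Kz). \tag{13}$$

The choice of $K$ and $s_*$ gives $\tau\sinh(3K/4)\le\gamma/4$ and $\tau\sinh(5K/4)\ge2$. If the claim fails, we may assume by symmetry that $z_i-h_i=\|z-h\|>1/4$. The $i$th component of the left side of (13) then exceeds $\gamma/4$. If $h_i<1$, then $\phi_i\le0$ and $z_i>-3/4$, so that of the right side is at most $\gamma/4$. If $h_i=1$, then $\phi_i\le2$ and $z_i>5/4$, so it is at most $0$. This proves the claim. For the final iterate $w$, the vector $\hat h=\Pi_1(w/K)$ is thus within $1/4+1/(4K)<1/2$ of $h$.

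Each matrix $J$ is strictly row diagonally dominant with $O(m)$ nonzero entries. By (11), all iterates satisfy $\|w\|\le1/2+5K/4$, so $\|J\|\le(2/\gamma)^{O(1)}$. Each exact Newton correction has norm less than 1. By (10), a relative residual of $(\gamma/2n)^{c}$, for a sufficiently large absolute constant $c$, gives the required accuracy $0.1$. Lemma 4, applied $\lceil5K\rceil$ times, gives the cost. □

**Theorem 11.** *Suppose $f$ has order $d$. Let $0<\varepsilon\le1/2$, and let $u>0$ with $Pu\le u$ and a box $Q(x^{(0)},R)$ containing a solution $x^*$ of (1) be given.*

1. *If $Pu\le(1-\gamma)u$ for a given $\gamma\in(0,1]$, then a point $x$ with $\|x-x^*\|\le\varepsilon R$ can be found with $O(d\log(1/\varepsilon))$ sweeps and an expected number of $dm\log(1/\varepsilon)\log^{O(1)}(2n/\gamma)$ operations.*
2. *In any case, a point $x$ with $\|f(x)-x\|\le\varepsilon R$ can be found with $O(d\log(1/\varepsilon))$ sweeps and an expected number of $dm\log^{O(1)}(n/\varepsilon)$ operations.*

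*If $f$ has known signs, the factor $d$ can be dropped from all these bounds.*

*Proof.* In part 1 the solution is unique. Suppose $x^*\in Q(x,R')$ and (5) holds for this box with $|C|\le P$. Lemmas 5 and 2 give $\|x^*-x-h\|\le R'-\theta$. With $\hat h$ from Lemma 10, we get

$$x^*\in Q(x+\hat h,R'-\theta/2).$$

For known signs we take $\theta=R'/2$, as in Theorem 6. One evaluation then reduces the radius by the factor $3/4$.

In general we use part 1 of Theorem 8, with $\hat h$ in place of $h^{(k)}$ in (9). The centers still satisfy $\|x^{(k)}\|\le k\theta$, and the radii are now $1-k\theta/2$. Lemma 7 applies with $\sigma=1-k\theta/2-\theta\ge3/4$. So $3d$ sweeps and $2d-1$ applications of Lemma 10 reduce the radius by the factor $7/8$. This proves part 1.

For part 2, take $\gamma=\varepsilon/4$ and $f_\gamma=(1-\gamma)f+\gamma x^{(0)}$. This map satisfies (2) with $(1-\gamma)P$, and it inherits the order and any known signs of $f$. Its fixed point $x_\gamma$ obeys

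$$\|x_\gamma-x^*\|\le(1-\gamma)\|x_\gamma-x^*\|+\gamma R.$$

Hence $x_\gamma$ and $f(x_\gamma)$ lie in $Q(x^*,R)\subseteq Q(x^{(0)},2R)$. It follows that

$$\|f(x_\gamma)-x_\gamma\|=\gamma\|f(x_\gamma)-x^{(0)}\|\le\varepsilon R/2.$$

Part 1, applied to $f_\gamma$ and $Q(x^{(0)},2R)$, gives $x$ with $\|x-x_\gamma\|\le\varepsilon R/4$. Since $x\mapsto f(x)-x$ is 2-Lipschitz, this $x$ has residual at most $\varepsilon R$. □

If the row sums of $P$ are at most 1, one can take $u=e$. For the fast computation of scaling vectors of nonsingular M-matrices, see [1]. We now return to absolute value equations.

**Corollary 12.** *Let $A$ have positive diagonal part $D$, and let $u>0$ with $(\langle A\rangle-|B|)u\ge0$ be given. Suppose $Ax-B|x|=b$ has a solution with $|x^*|\le Ru$, for a given $R$. For $0<\varepsilon\le1/2$, a vector $x$ with*

$$\bigl|Ax-B|x|-b\bigr|\le\varepsilon R\,Du$$

*can be computed in an expected number of $m\log^{O(1)}(n/\varepsilon)$ operations, where $m$ is the number of nonzero entries of $A$ and $B$.*

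*Proof.* The map $f(x)=D^{-1}((D-A)x+B|x|+b)$ has order 1, with $P=D^{-1}(|D-A|+|B|)$ and $Pu\le u$. A sweep costs $O(m)$ operations. Apply part 2 of Theorem 11. □

For $B=I$ this covers the solvable equations in [9], with $u$ a positive null vector of $M=\langle A\rangle-I$. The cost does not depend on the signs of the entries of $A$.

If $x_\ell^*<0$ for some $\ell$, the residual $r=Ax-|x|-b$ also controls the error. As in [9], write $|x|-|x^*|=S(x-x^*)$ with $S$ diagonal and $|S|\le I$. Then $w=|x-x^*|$ satisfies

$$Mw+(I-S)w\le|r|.$$

The $\ell$th component of $(I-S)w$ equals $2|x^*_\ell|$ if $x_\ell>0$, and $2w_\ell$ otherwise. Take $v>0$ with $v^TM=0$. Once $v^T|r|<2v_\ell|x^*_\ell|$, the first case is excluded. Since $M+2e_\ell e_\ell^T$ is a nonsingular M-matrix, we then have

$$|x-x^*|\le(M+2e_\ell e_\ell^T)^{-1}|r|.$$

The conditioning of the AVE therefore enters the cost of a prescribed error only through a power of its logarithm.

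Two questions remain. First, Theorem 9 limits the number of rounds, and we have not shown that $d$ sweeps per bit are necessary. It is possible that polylogarithmically many sweeps suffice for every $P$ when components are evaluated one after another. Second, our operation counts are for exact arithmetic, and the methods have not been tested numerically. Their behavior in floating point, with a practical linear solver in place of Lemma 4, has yet to be examined.
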